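\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iopt}{I_{\mathrm{opt}}}
\newcommand{\Ilit}{I_{\mathrm{lit}}}

\title{\bf A sharp efficiency law for recursive pragmatic reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\small
\textbf{\normalsize Abstract.}
Does pragmatic reasoning make communication efficient? In the Rational Speech Act (RSA) framework, recursive reasoning is known to improve a tradeoff between utility and effort. When the rationality parameter $\alpha$ exceeds 1, however, this tradeoff is not concave, and it has not been known how much the agents end up communicating. We answer this question in the worst case. First, for every prior and almost every graded lexicon, RSA without utterance costs closes at least a fraction $1/\alpha$ of the information gap between literal interpretation and the best truthful code, after one bit is deducted from the gap. Neither the fraction nor the bit can be improved. Second, for randomly graded lexica with at most $K$ meanings and $K$ utterances, the smallest worst-case loss at depth $t$ is asymptotic to $(\log K)^2/t$ when $\log K\ll t\ll(\log K)^2$, and attaining it requires $\alpha^t=K^{1+o(1)}$. Third, the Rate--Distortion variant of RSA has no such guarantee. It can convey almost nothing, at every depth, in games where RSA reaches $(\log K)/\alpha$ nats up to one bit. RSA owes its guarantee to its preference for random production.
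\end{quote}

\section{Introduction}

Words are vague and ambiguous, yet people use them to communicate precisely. A common explanation is that speakers and listeners repair the lexicon in context by reasoning about each other. If so, a theory of pragmatics should say how much of the repair such reasoning can accomplish.

The Rational Speech Act (RSA) framework (Frank \& Goodman, 2012; Goodman \& Frank, 2016) makes this question precise. Simulations suggested that its recursion improves expected utility (Yuan et al., 2018; Peloquin et al., 2019). Zaslavsky, Hu, and Levy (2020) showed that the quantity it always improves is a sum of utility and speaker entropy. They also proposed a variant based on Rate--Distortion theory, RD-RSA, which removes RSA's bias toward random production. In their basic setup, both objectives are optimized by perfect communication once the rationality parameter $\alpha$ exceeds~1. But, as they note, the recursion need not reach a global optimum. Their analysis therefore leaves open whether the agents communicate well in the regime where their objective favors doing so.

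Related results do not settle the matter. At $\alpha=1$, RSA is Sinkhorn scaling, and scaling a high power of the lexicon to convergence selects optimal assignments (Sharify et al., 2011; Wang et al., 2020). For $\alpha>1$, however, RSA raises the power again after every scaling step. It is then a form of annealed Sinkhorn scaling (Chizat, 2024), namely the potential-preserving form of Lipinski and Buze (2026) with inverse temperatures $\beta_t=\alpha^t$. Their guarantees require $\sum_t1/\beta_t=\infty$, and they show that every other schedule fails to solve some transport problem. This excludes RSA for every $\alpha>1$. Within pragmatics, efficiency has been studied by simulation (Carlsson \& Dubhashi, 2023), and the poorly understood behavior of the recursion has helped motivate replacing it by equilibrium computation (Jacob et al., 2023).

Here we determine the worst-case efficiency of the recursion itself. We obtain three results.
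(1)~RSA recovers a fraction $1/\alpha$ of the information that literal interpretation leaves unused, up to one bit. Both constants are optimal and do not depend on the size of the game.
(2)~Logarithmic depth suffices for this guarantee, with a larger additive constant. We find the asymptotically optimal rationality for a given depth.
(3)~The corresponding fraction for RD-RSA is zero, and we find the exact fraction for every model in a family that connects the two.

\subsection*{Reference games and RSA recursion}

A reference game consists of finite sets $\M$ of meanings and $\U$ of utterances, a positive prior $P(m)$, a lexicon $l(m,u)\in[0,1]$, and a cost $C(u)\ge0$. We say that $u$ is \emph{true} of $m$ if $l(m,u)>0$. Every meaning has a true utterance, and every utterance is true of some meaning. The zero pattern of $l$ gives its \emph{truth conditions}, and the nonzero values give its \emph{grading}. A speaker $S(u|m)$ is \emph{truthful} if it uses only true utterances.

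The literal listener is $L_0(m|u)\propto l(m,u)P(m)$. With the utility $V_L(m,u)=\log L(m|u)-C(u)$, the RSA recursion is
\begin{equation}
S_{t+1}(u|m)\propto e^{\alpha V_{L_t}(m,u)},\qquad L_{t+1}(m|u)\propto S_{t+1}(u|m)P(m).
\label{eq:rsa}
\end{equation}
For any speaker $S$, we write $q_S$ for its marginal on $\U$, $L_S$ for its Bayesian listener, and $I_S$ for the mutual information between meaning and utterance. We abbreviate $q_t=q_{S_t}$ and $I_t=I_{S_t}$. Logarithms are natural, so one bit is $\log2$. When $C=0$, the expected utility at depth $t$ is $I_t-H(M)$, and statements about information are also statements about utility. We take $C=0$ in the main text unless stated otherwise.

\section{Measuring the efficiency of RSA recursion}

We compare pragmatic agents with two benchmarks:
\begin{equation}
\Iopt=\max_{S\text{ truthful}}I_S,
\qquad
\Ilit=\min_{S\text{ truthful}}\E_S\Big[\log\frac{L_0(M|U)}{P(M)}\Big].
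\label{eq:bench}
\end{equation}
The first is what two agents could convey by agreeing in advance on the best code that respects the truth conditions. The second is what a literal listener is sure to gain from a speaker who is merely truthful. Always $\Ilit\le\Iopt$. If all nonzero entries of the lexicon are at least $\delta$, then $L_0(m|u)\ge\delta P(m)$ on true pairs, so $\Ilit\ge\log\delta$.

Some condition on the lexicon is needed, because the recursion cannot break an exact symmetry. A constant lexicon, for example, conveys nothing at any depth. We call a lexicon \emph{generic} if
\begin{equation}
\prod_{i=1}^k l(m_i,u_i)\ne\prod_{i=1}^k l(m_{i+1},u_i)
\label{eq:generic}
\end{equation}
for every simple cycle $m_1,u_1,\dots,m_k,u_k,m_{k+1}=m_1$ of true pairs, $k\ge2$. For any truth conditions, almost every grading is generic. In particular, a binary lexicon becomes generic under an arbitrarily small continuous random perturbation of its nonzero entries.

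Our main result is that for every $\alpha>1$, every prior, and every generic lexicon,
\begin{equation}
\boxed{\;\liminf_{t\to\infty}I_t\;\ge\;\Ilit+\frac1\alpha\big(\Iopt-\Ilit-\log2\big).\;}
\label{eq:law}
\end{equation}
We call this the \emph{$1/\alpha$ law}. It is proved in the Supplementary Material (SM, Theorem~\ref{thm:law}), together with versions for games with costs and for finite depth.

The law has two notable consequences. First, as $\alpha$ decreases to 1, the guarantee comes within one bit of the best truthful code, in every generic game. The agents achieve this without searching over codes, although finding the best code is NP-hard: with two utterances that are true of everything, it is the number partitioning problem. Second, the lexicon can be almost useless to a literal listener. With $K$ equiprobable meanings, $K$ utterances, and a generic lexicon arbitrarily close to a constant, the recursion still reaches $(\log K)/\alpha$ nats, up to one bit.

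The proof combines three observations. The recursion nearly matches any truthful speaker in the RSA objective, with a penalty proportional to $\alpha-1$. The pairs that the speaker keeps using contain no cycle, because the recursion amplifies the imbalance in~\eqref{eq:generic}. These facts are not yet enough, since the objective also rewards spreading one meaning over many synonyms. The third observation is that a speaker without cycles can be spliced with the optimal code so that it keeps its own entropy and gains the code's information, at a total loss of one bit. Comparing the recursion with this spliced speaker cancels the entropy term.

Both constants in~\eqref{eq:law} are best possible. A chain of overlapping words shows that the bit cannot be reduced (SM, Proposition~\ref{prop:bit}). The fraction is attained by a simple \emph{taxonomy}. Take $K$ equiprobable meanings and divide most of them into $R$ equal categories, each with its own word. Let all the other words, about $K$ of them, be true of everything. For a meaning in a category, the speaker gives weight about $(R/K)^\alpha$ to the category word and total weight about $K^{1-\alpha}$ to the general words. The category word therefore wins once $R$ is somewhat larger than $K^{1/\alpha}$. The general words then come to implicate ``none of the above,'' and they are spent on the few leftover meanings. We prove that for a suitable taxonomy and \emph{every} grading in $[\frac12,1]$,
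\begin{equation}
\Iopt=\log K,\qquad |\Ilit|\le\log2,\qquad \sup_{t\ge1}I_t\le\frac{\log K}{\alpha}+O(\log\log K)
\label{eq:tight}
\end{equation}
(SM, Proposition~\ref{prop:tax}). In the worst case, then, more rational speakers communicate less.

\section{Trading off rationality against recursion depth}

The $1/\alpha$ law favors $\alpha$ close to 1, but such a speaker is slow to exploit differences in the grading. The speed also depends on how nearly the lexicon violates~\eqref{eq:generic}. To quantify this, we follow the approach of smoothed analysis (Spielman \& Teng, 2004; Beier \& V\"ocking, 2006). The prior and the truth conditions remain arbitrary, while the nonzero entries are drawn independently from $[1/K,1]$ with densities at most $\phi$. Here $K$ bounds both $|\M|$ and $|\U|$.

For any fixed $\epsilon>0$, the law then holds with high probability, and with a constant in place of the bit, as soon as $\alpha^t$ is of order $\phi K^{1+\epsilon}\log K$ (SM, Proposition~\ref{prop:enough}). The required depth is thus logarithmic in both $K$ and $\phi$. Conversely, on a lexicon of independent noise, the expected information at depth $t$ is at most $t\log\alpha+\log\log K+O(1)$ (SM, Proposition~\ref{prop:needed}).

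These bounds identify the best rationality for a given depth. Let $\Delta(K,\alpha,t)$ be the supremum of the expected loss $\Iopt-I_t$ over all priors and truth conditions with $|\M|,|\U|\le K$, when the nonzero entries are independent and uniform on $[\frac12,1]$. Then
\begin{equation}
\inf_{\alpha>0}\Delta(K,\alpha,t)=(1+o(1))\,\frac{(\log K)^2}{t}
\qquad\text{for }\ \log K\ll t\ll(\log K)^2,
\label{eq:trade}
\end{equation}
and every asymptotically optimal choice satisfies $\alpha^t=K^{1+o(1)}$ (SM, Theorem~\ref{thm:trade}). A smaller $\alpha$ leaves a noisy lexicon unresolved, and a larger $\alpha$ commits too early in a taxonomy. Depth of order $(\log K)^2$ is necessary and sufficient for a loss that stays bounded as the game grows.

\section{Efficiency of RSA and RD-RSA}

\subsection*{A family between the two models}

The objectives of RSA and RD-RSA differ only in the utterance entropy $H(U)$ (Zaslavsky et al., 2020). Giving this term a weight $\lambda\in[0,1]$ leads to the speaker
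\begin{equation}
S_{t+1}(u|m)=\frac{q_t(u)^{1-\lambda}L_t(m|u)^\alpha e^{-\alpha C(u)}}{Z_t(m)},
\label{eq:family}
\end{equation}
where $Z_t(m)$ normalizes, $q_0$ is uniform, and the listener is as before. RSA is the case $\lambda=1$, and RD-RSA is the case $\lambda=0$.

Consider generic games with $K$ equiprobable meanings, $K$ utterances, and a grading in $[\frac12,1]$, in which some bijection is truthful. For every $\alpha>1$ and every $\lambda$, that bijection is a global optimum of the model's objective. Nevertheless, as $K$ grows, the worst-case fraction of $\log K$ that the recursion attains is exactly
\begin{equation}
\rho=\frac{\lambda}{\alpha-1+\lambda}
\label{eq:rho}
\end{equation}
(SM, Theorem~\ref{thm:family}). This is $1/\alpha$ for RSA and $0$ for RD-RSA.

\subsection*{Is the bias toward randomness a defect?}

A single game shows how far apart the models can be. Let one word be true of all meanings but one, and let the other $K-1$ words be true of everything. For every grading close enough to binary, RD-RSA turns all $K-1$ general words into synonyms for the exceptional meaning. It never conveys more than $\log(eK)/K$ nats. On almost all of the same lexica, RSA reaches at least $(\log K)/\alpha-\log2$ nats.

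The reason is that the RD-RSA objective is indifferent to wasted words. The term $H(U)$ pushes a rarely used word back into use, where it can acquire a meaning of its own. The bias that RD-RSA removes is therefore also the source of RSA's guarantee.

\section{Discussion}

We have asked how much communication recursive pragmatic reasoning can be relied on to produce. For RSA the answer is a fraction $1/\alpha$ of the available gain, up to one bit. This recovers a quantitative form of the intuition that RSA pursues expected utility. It also shows that models with the same global optima can have very different dynamics, so an optimization principle alone does not establish that agents communicate efficiently.

Worst-case guarantees have recently been proved for other models of communication, including purpose-built algorithms for assistance games (Ananthakrishnan et al., 2026) and reinforcement learning in cheap talk (Calvano et al., 2026). Those agents learn from repeated play. The agents studied here follow the unmodified RSA equations and receive no feedback.

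Our results concern the worst case, and they assume that both agents share the same grading. They say little about games with two or three referents, where one bit is a large part of what can be conveyed, and we have not tested them against human data. They do suggest where to look for a difference between RSA and RD-RSA, which fit existing data about equally well (Zaslavsky et al., 2020): in large games with many general words and a few more specific ones.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Ananthakrishnan, N., Bedaywi, M., Jordan, M.~I., Russell, S., \& Haghtalab, N. (2026). Provably optimal learning algorithms for assistance games. arXiv:2607.08012.
\item Beier, R., \& V\"ocking, B. (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing, 35}, 855--881.
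\item Calvano, E., Possnig, C., \& Tolvanen, J. (2026). The algorithmic advantage: How reinforcement learning generates rich communication. arXiv:2602.12035.
\item Carlsson, E., \& Dubhashi, D. (2023). Pragmatic reasoning in structured signaling games. arXiv:2305.10167.
\item Chizat, L. (2024). Annealed Sinkhorn for optimal transport: Convergence, regularization path and debiasing. arXiv:2408.11620.
\item Cicalese, F., Gargano, L., \& Vaccaro, U. (2019). Minimum-entropy couplings and their applications. arXiv:1901.07530.
\item Csisz\'ar, I., \& Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statistics \& Decisions}, Supplement 1, 205--237.
\item Frank, M.~C., \& Goodman, N.~D. (2012). Predicting pragmatic reasoning in language games. \emph{Science, 336}, 998.
\item Goodman, N.~D., \& Frank, M.~C. (2016). Pragmatic language interpretation as probabilistic inference. \emph{Trends in Cognitive Sciences, 20}, 818--829.
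\item Jacob, A.~P., Farina, G., \& Andreas, J. (2023). Regularized conventions: Equilibrium computation as a model of pragmatic reasoning. arXiv:2311.09712.
\item Lipinski, D., \& Buze, M. (2026). Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984.
\item Peloquin, B.~N., Goodman, N.~D., \& Frank, M.~C. (2019). The interactions of rational, pragmatic agents lead to efficient language structure and use. \emph{Proceedings of the Cognitive Science Society}.
\item Sharify, M., Gaubert, S., \& Grigori, L. (2011). Solution of the optimal assignment problem by diagonal scaling algorithms. arXiv:1104.3830.
\item Spielman, D.~A., \& Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM, 51}, 385--463.
\item Wang, P., Wang, J., Paranamana, P., \& Shafto, P. (2020). A mathematical theory of cooperative communication. \emph{NeurIPS}. arXiv:1910.02822.
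\item Yuan, A., Monroe, W., Bai, Y., \& Kushman, N. (2018). Understanding the Rational Speech Act model. \emph{Proceedings of the Cognitive Science Society}.
\item Zaslavsky, N., Hu, J., \& Levy, R.~P. (2020). A Rate--Distortion view of human pragmatic reasoning. arXiv:2005.06641.
\end{list}}

\newpage
\setcounter{section}{0}
\begin{center}
{\LARGE Supplementary Material}\\[.6em]
{\Large\bf A sharp efficiency law for recursive pragmatic reasoning}
\end{center}

\section{Measuring the efficiency of RSA recursion}

We work with the family~\eqref{eq:family}, and in Section~\ref{sm:law} we allow any utterance cost $C\ge0$. The \emph{graph} of a lexicon or speaker is the bipartite graph on $\M\cup\U$ whose edges are its nonzero entries. By induction on $t\ge1$, there are positive functions $a_t$ and $b_t$ such that
\begin{equation}
S_t(u|m)=a_t(m)\,b_t(u)\,l(m,u)^{\alpha^t}.
\label{eq:product}
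\end{equation}
In particular, $S_t$ and $L_t$ are positive exactly on the true pairs, and $q_t>0$. We write $\psi(x)=-x\log x$, with $\psi(0)=0$.

\subsection{The $1/\alpha$ law}\label{sm:law}

Define
\[
\Phi[S]=\lambda H_S(U)+(\alpha-1)I_S-\alpha\E_S[C].
\]
At $\lambda=1$ and $\lambda=0$ this gives, up to sign and an additive constant, the two objectives of Zaslavsky et al.\ (2020) evaluated at the Bayesian listener. For a truthful speaker $S$ and $s\ge0$, define the finite, non-negative relative entropies
\[
D_s(S)=\E_S\Big[\log\frac{L_S(M|U)}{L_s(M|U)}\Big],\qquad
d_s(S)=\E_S\Big[\log\frac{q_S(U)}{q_s(U)}\Big].
\]
The first step is a telescoping argument in the style of Csisz\'ar and Tusn\'ady (1984). Lipinski and Buze (2026) use a closely related weighted sum in the case corresponding to $\lambda=1$. Monotonicity for $\lambda\in\{0,1\}$ is due to Zaslavsky et al.\ (2020).

\begin{proposition}[Comparison with any speaker]\label{prop:compare}
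Let $\alpha>1$ and $\lambda\in[0,1]$. Then $\Phi[S_t]$ is non-decreasing in $t$, and for every $t\ge1$ and every truthful $S$,
\[
\Phi[S_t]\ge\Phi[S]-\frac{\alpha-1}{1-\alpha^{-t}}\Big(D_0(S)+\frac{1-\lambda}{\alpha}\,d_0(S)\Big).
\]
\end{proposition}

\begin{proof}
Put $z_s=\alpha H(M)+\sum_mP(m)\log Z_s(m)$, which does not depend on $S$. Bayes' rule and~\eqref{eq:family} give
\begin{align}
D_{s+1}+d_{s+1}&=\E_S\big[\log S(U|M)-\log S_{s+1}(U|M)\big]\notag\\
&=-H_S(U|M)+(1-\lambda)\big(H_S(U)+d_s\big)+\alpha\big(H_S(M|U)+D_s\big)\notag\\
&\qquad+\alpha\E_S[C]+z_s-\alpha H(M)\notag\\
&=z_s-\Phi[S]+\alpha D_s+(1-\lambda)d_s.
\label{eq:identity}
\end{align}
For $S=S_{s+1}$ we have $D_{s+1}=d_{s+1}=0$. Using this speaker in~\eqref{eq:identity} at steps $s$ and $s+1$ gives $z_s\le\Phi[S_{s+1}]\le z_{s+1}$. This proves monotonicity, and it shows that $z_s\le\Phi[S_t]$ for all $s<t$. Hence, for any truthful $S$ and $s<t$,
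\[
\Phi[S]-\Phi[S_t]\le\alpha D_s-D_{s+1}+(1-\lambda)d_s-d_{s+1}.
\]
Multiply by $\alpha^{-s-1}$ and sum over $0\le s<t$. The weights sum to $(1-\alpha^{-t})/(\alpha-1)$. The $D$ terms sum to $D_0-\alpha^{-t}D_t\le D_0$. The coefficient of $d_0$ is $(1-\lambda)/\alpha$, and those of $d_1,\dots,d_t$ are negative.
\end{proof}

Next we construct the speaker to compare with. Given a speaker $S$ and a set $E\subseteq\M\times\U$, let
\[
r(m)=\sum_{u:(m,u)\in E}S(u|m),\qquad x(u)=\sum_{m:(m,u)\notin E}P(m)S(u|m),
\]
and define
\begin{align}
\theta(S,E)&=H_S(M,U)-\sum_m\psi\big(P(m)r(m)\big)-\sum_u\psi\big(x(u)\big)\label{eq:theta1}\\
&=\Pr(E)\,H_S(U|M,E)+\Pr(E^c)\,H_S(M|U,E^c).\label{eq:theta2}
\end{align}
In~\eqref{eq:theta2}, $E$ and $E^c$ denote the events $(M,U)\in E$ and $(M,U)\notin E$, and the equality is the grouping rule for entropy. Let $\theta(S)=\min_E\theta(S,E)$. By~\eqref{eq:theta1}, $\theta$ is continuous, and by~\eqref{eq:theta2} it is non-negative.

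A one-bit loss from splitting probabilities in two also occurs in the minimum-entropy coupling construction of Cicalese et al.\ (2019). The following inequality uses such a split to combine two speakers.

\begin{proposition}[Splicing]\label{prop:splice}
For any truthful speakers $S$ and $S'$, there is a truthful speaker $\tilde S$ such that
\[
H_{\tilde S}(U)\ge H_S(U|M)+I_{S'}-\log2-\theta(S),
\qquad
\E_{\tilde S}[C]\le\E_S[C]+\E_{S'}[C].
\]
\end{proposition}

\begin{proof}
Choose $E$ attaining $\theta(S)$, with $r$ and $x$ as above, and set
\[
\tilde S(u|m)=S(u|m)\,\mathbf 1\{(m,u)\notin E\}+r(m)S'(u|m).
\]
This is a truthful speaker, and the cost bound holds because $C\ge0$ and $r\le1$. Its marginal is $x+y$, where $y(u)=\sum_mP(m)r(m)S'(u|m)$. Since $\psi(x+y)\ge\psi(x)+\psi(y)-(x+y)\log2$,
\begin{equation}
H_{\tilde S}(U)\ge\sum_u\psi(x(u))+\sum_u\psi(y(u))-\log2.
\label{eq:split}
\end{equation}
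From~\eqref{eq:theta1} and the identity $\psi(ab)=a\psi(b)+b\psi(a)$,
\begin{equation}
\sum_u\psi(x(u))=H_S(U|M)-\theta(S)+\E\Big[(1-r(M))\log\frac1{P(M)}\Big]-\E\big[\psi(r(M))\big].
\label{eq:x}
\end{equation}
Write $y(u)=q_{S'}(u)\bar r(u)$, where $\bar r(u)=\E_{S'}[r(M)\,|\,U=u]$. The same identity and the concavity of $\psi$ give
\begin{align}
\sum_u\psi(y(u))&=\sum_u\bar r(u)\psi(q_{S'}(u))+\sum_uq_{S'}(u)\psi(\bar r(u))\notag\\
&\ge\E_{S'}\Big[r(M)\log\frac1{q_{S'}(U)}\Big]+\E\big[\psi(r(M))\big].
\label{eq:y}
\end{align}
The terms $\E[\psi(r(M))]$ cancel when we add~\eqref{eq:x} and~\eqref{eq:y}. Finally, whenever $S'(u|m)>0$,
\[
\log\frac{S'(u|m)}{q_{S'}(u)}=\log\frac{L_{S'}(m|u)}{P(m)}\le\min\Big\{\log\frac1{q_{S'}(u)},\,\log\frac1{P(m)}\Big\}.
\]
The two remaining expectations therefore sum to at least $I_{S'}$, and~\eqref{eq:split} gives the claim.
\end{proof}

The third step uses the familiar invariance of cross-ratios under matrix scaling (e.g., Sharify et al., 2011; Wang et al., 2020). Let $p_{\max}=\max_mP(m)$.

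\begin{proposition}[Cycles disappear]\label{prop:forest}
Let $\alpha>1$ and $\lambda\in[0,1]$, and let the lexicon be generic. Then
\[
\lim_{t\to\infty}\theta(S_t)=0,\qquad\limsup_{t\to\infty}H_{S_t}(U|M)\le\log(1+|\U|p_{\max}).
\]
\end{proposition}

\begin{proof}
By compactness and continuity, it suffices to consider a limit point $S$ of $(S_t)$. Suppose its graph contains a cycle, and let $\kappa\ne1$ be the ratio of the two sides of~\eqref{eq:generic} on that cycle. By~\eqref{eq:product}, the same ratio formed from $S_t$ is $\kappa^{\alpha^t}$, which tends to $0$ or $\infty$. Along a subsequence converging to $S$ it has a finite positive limit, a contradiction. So the graph of $S$ is a forest.

Root each tree, and let $E$ consist of the edges that join a meaning to its parent. On $E$ the meaning determines the utterance, and on the other edges the utterance determines the meaning. Thus $\theta(S)=0$ by~\eqref{eq:theta2}.

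A forest has fewer than $|\M|+|\U|$ edges, and every meaning has degree at least 1. So the numbers $\deg m-1$ are non-negative and sum to at most $|\U|$. By Jensen's inequality,
\[
H_S(U|M)\le\log\sum_mP(m)\deg m\le\log(1+|\U|p_{\max}).\qedhere
\]
\end{proof}

\begin{theorem}[The $1/\alpha$ law]\label{thm:law}
Consider RSA with $\alpha>1$, and let $S$ be any truthful speaker.
\begin{enumerate}
\item For every lexicon and every $t\ge1$,
\begin{equation}
\alpha I_t\ge I_S-\alpha\E_S[C]+(\alpha-1)\Ilit-\log2-\theta(S_t)-\frac{\alpha-1}{\alpha^t-1}(\Iopt-\Ilit).
\label{eq:master}
\end{equation}
\item For a generic lexicon,
\[
\liminf_{t\to\infty}I_t\ge\Ilit+\frac1\alpha(I_S-\Ilit-\log2)-\E_S[C].
\]
In particular, \eqref{eq:law} holds when $C=0$.
\item For a generic lexicon, the expected utility satisfies
\[
\liminf_{t\to\infty}\E_{S_t}[V_{L_t}]\ge\frac1\alpha\E_S[V_{L_S}]+\Big(1-\frac1\alpha\Big)\E_S[V_{L_0}]-\frac1\alpha\log(1+|\U|p_{\max}).
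\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:splice} to the pair $(S_t,S)$ to obtain $\tilde S$. By~\eqref{eq:bench},
\[
D_0(\tilde S)=I_{\tilde S}-\E_{\tilde S}\Big[\log\frac{L_0(M|U)}{P(M)}\Big]\le I_{\tilde S}-\Ilit\le\Iopt-\Ilit.
\]
Let $e_t=\frac{\alpha-1}{\alpha^t-1}(\Iopt-\Ilit)$, and note that $\frac{\alpha-1}{1-\alpha^{-t}}=\alpha-1+\frac{\alpha-1}{\alpha^t-1}$. Proposition~\ref{prop:compare} with $\lambda=1$ gives
\begin{align*}
\Phi[S_t]&\ge H_{\tilde S}(U)-\alpha\E_{\tilde S}[C]+(\alpha-1)\Ilit-e_t\\
&\ge H_{S_t}(U|M)-\alpha\E_{S_t}[C]+I_S-\alpha\E_S[C]+(\alpha-1)\Ilit-\log2-\theta(S_t)-e_t.
\end{align*}
Since $\Phi[S_t]=H_{S_t}(U|M)-\alpha\E_{S_t}[C]+\alpha I_t$, this proves part~1. Part~2 follows from Proposition~\ref{prop:forest}.

For part~3, apply Proposition~\ref{prop:compare} to $S$ itself. For every truthful speaker,
\[
\Phi[S]=H_S(U|M)+\alpha\E_S[V_{L_S}]+\alpha H(M),\qquad D_0(S)=\E_S[V_{L_S}]-\E_S[V_{L_0}].
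\]
Dropping $H_S(U|M)\ge0$, we obtain
\[
H_{S_t}(U|M)+\alpha\E_{S_t}[V_{L_t}]\ge\E_S[V_{L_S}]+(\alpha-1)\E_S[V_{L_0}]-o(1),
\]
and Proposition~\ref{prop:forest} bounds the entropy on the left.
\end{proof}

Part~3 involves the literal listener only on the pairs that $S$ uses. It therefore remains informative when very small entries elsewhere make $\Ilit$ very negative. With equiprobable meanings and $|\U|\le|\M|$, its last term is at most $(\log2)/\alpha$.

\subsection{Both constants are optimal}

From here on, $C=0$.

\begin{proposition}[The bit]\label{prop:bit}
For every $\alpha>1$, inequality~\eqref{eq:law} fails for some generic game if $\log2$ is replaced by a smaller constant.
\end{proposition}

\begin{proof}
Take meanings $0,\dots,K$ and utterances $1,\dots,K$, with $u$ true of $u-1$ and $u$. The graph is a path, so the lexicon is generic. Give the two end meanings prior $1/(2K)$ and nonzero entries $1$. Give the other meanings prior $1/K$ and nonzero entries $\frac12$.

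Then $L_0=\frac12$ on every true pair. The resulting speaker gives every true pair joint probability $1/(2K)$, so $L_1=L_0$. Hence $I_t=\Ilit=H(M)-\log2$ for all $t$. The speaker $m\mapsto\max\{m,1\}$ confuses only the meanings $0$ and $1$, so $\Iopt\ge H(M)-\frac3{2K}\log2$. Thus $\Iopt-\Ilit\ge(1-\frac3{2K})\log2$, while the recursion gains nothing. Let $K\to\infty$.
\end{proof}

A \emph{taxonomy} has $K$ equiprobable meanings and $K$ utterances. The meanings are divided into nonempty sets $A$ and $B$, and $A$ is divided into categories of a common size $n$. Each category has one word that is true of exactly its members, and $c_m$ denotes the category word of $m\in A$. All other words are \emph{general}, that is, true of every meaning. Matching each category word to one of its members, and the general words to the remaining meanings, gives a truthful bijection. So $\Iopt=\log K$ and $\Iopt-I_t=H_{S_t}(M|U)$. For a grading in $[\frac12,1]$ we have $|\Ilit|\le\log2$, because $L_0(m|u)\le2/K$ for general $u$.

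\begin{proposition}[The fraction]\label{prop:tax}
Let $K\ge3$, $\alpha>1$ and $0<\eta<\frac13$. There is a taxonomy such that, for every grading in $[\frac12,1]$ and every $t\ge1$, RSA satisfies
\[
\Iopt-I_t\ge(1-3\eta)\Big[\Big(1-\frac1\alpha\Big)\log\frac K{e\log K}-\log\frac{16}{\eta^2}\Big].
\]
For large $K$, the choice $\eta=1/\log K$ gives~\eqref{eq:tight}.
\end{proposition}

\begin{proof}
Let $Y=(K/(e\log K))^{1-1/\alpha}\le K$. We may assume $\eta^2Y>16$, since otherwise the bound is not positive. Take $n=\lfloor\eta^2Y/4\rfloor$ and $\lfloor(1-\eta)K/n\rfloor$ categories. Then $|B|\ge\eta K$ and $|A|\ge(1-2\eta)K$. With $\mu=1+\log\log K$,
\begin{equation}
\chi:=K\Big(\frac{2n}{|B|}\Big)^\alpha\le\Big(\frac\eta2\Big)^\alpha e^{-(\alpha-1)\mu}.
\label{eq:chi}
\end{equation}
We will show that the meanings in $A$ use their category words with probability at least $1-\eta$ at every depth.

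\emph{Step 1: the listener's response to general words.}
Let $v_0=1$ and $v_{t+1}(m)=v_t(m)^\alpha/Z_t(m)$. By induction, $L_t(m|u)\propto v_t(m)l(m,u)^{\alpha^t}$ for each $u$. Let a bar denote the geometric mean over $m\in B$, and put $\xi_t(m)=2^{\alpha^t}v_t(m)/\bar v_t$. Then
\begin{equation}
\xi_0=2,\qquad\bar\xi_t=2^{\alpha^t},\qquad\xi_{t+1}(m)=\xi_t(m)^\alpha\,\bar Z_t/Z_t(m).
\label{eq:xi}
\end{equation}
For general $u$, the inequality of arithmetic and geometric means gives $\sum_{m\in B}v_t(m)l(m,u)^{\alpha^t}\ge2^{-\alpha^t}|B|\bar v_t$. Hence
\begin{equation}
L_t(m|u)\le\xi_t(m)/|B|\qquad\text{for all $m$ and all general $u$.}
\label{eq:Lxi}
\end{equation}
Only general words are true of $m\in B$, and $L_t\le1\le K/|B|$. For such $m$, therefore,
\[
Z_t(m)=\sum_uL_t(m|u)^\alpha\le\Big(\sum_uL_t(m|u)\Big)\Big(\frac{\min\{K,\xi_t(m)\}}{|B|}\Big)^{\alpha-1}.
\]
Take geometric means over $B$, using $\sum_{m\in B}\sum_uL_t(m|u)\le K$. This gives
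\begin{equation}
\bar Z_t\le K|B|^{-\alpha}e^{(\alpha-1)\mu_t},\qquad\mu_t:=\min\{\log K,\alpha^t\}.
\label{eq:Zbar}
\end{equation}
The weights $\omega_s=\alpha^{-s}-\alpha^{-s-1}$, $s\ge0$, sum to 1, and
\[
\sum_{s\ge0}\omega_s\mu_s\le\int_0^1\min\{\log K,1/x\}\,dx=\mu.
\]
Since $\mu_s$ is non-decreasing, its weighted mean over an initial segment is also at most $\mu$. That is,
\begin{equation}
\sum_{s=0}^t\omega_s(\mu_s-\mu)\le0\qquad\text{for all }t.
\label{eq:mean}
\end{equation}

\emph{Step 2: induction on depth.}
We claim that $L_t(m|c_m)\ge1/(2n)$ and $\xi_t(m)\le2$ for all $m\in A$ and $t\ge0$. Both hold at $t=0$. Suppose they hold up to $t$. Then $Z_s(m)\ge(2n)^{-\alpha}$ for $s\le t$. By~\eqref{eq:chi}, \eqref{eq:xi} and~\eqref{eq:Zbar}, the numbers $x_s=\log(\xi_s(m)/2)$ satisfy
\[
x_0=0,\qquad x_{s+1}\le\alpha x_s+(\alpha-1)(\mu_s-\mu)\quad(s\le t).
\]
Multiplying by $\alpha^{-s-1}$, summing, and using~\eqref{eq:mean} gives $x_{t+1}\le0$. Also, by~\eqref{eq:Lxi},
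\[
1-S_{t+1}(c_m|m)\le K(2/|B|)^\alpha(2n)^\alpha=2^\alpha\chi\le\eta.
\]
This holds for every member of the category, so
\[
\frac{1-\eta}n\le L_{t+1}(m|c_m)\le\frac1{(1-\eta)n}.
\]
This completes the induction.

Finally, for $t\ge1$ the pairs $(m,c_m)$ have total probability at least $(1-2\eta)(1-\eta)\ge1-3\eta$. On each of them the listener's surprisal is at least $\log((1-\eta)n)\ge\log(\eta^2Y/16)$. This gives the stated lower bound on $H_{S_t}(M|U)$.
\end{proof}

\section{Trading off rationality against recursion depth}

This section concerns RSA. We first prove a finite-depth version of Proposition~\ref{prop:forest}. The factors in~\eqref{eq:product} depend on the whole random lexicon, so we control all possible factors at once.

\begin{proposition}[Sufficient depth]\label{prop:enough}
Let $K\ge2$ and $0<\epsilon\le1$. Fix a prior and truth conditions with $|\M|,|\U|\le K$. Let the nonzero entries be independent, with values in $[1/K,1]$ and densities at most $\phi$. With probability at least $1-1/K$,
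\[
I_t\ge\Ilit+\frac1\alpha(\Iopt-\Ilit)-\log\frac{24}\epsilon
\]
for all $\alpha>1$ and $t$ such that $\alpha^t\ge500\,\phi K^{1+\epsilon}\log K$.
\end{proposition}

\begin{proof}
Put $k=\lceil2/\epsilon\rceil+1\le4/\epsilon$ and $\gamma=1/(250\phi K^{1+\epsilon})$. The weights $w=\log l$ of the true pairs are independent, and their densities are also at most $\phi$. Given $f:\M\cup\U\to\mathbb R$, call a true pair \emph{$f$-tight} if $w(m,u)-f(m)-f(u)\in[-\gamma,0]$. We claim that with probability at least $1-1/K$,
\begin{equation}
\text{for every $f$, any $v$ vertices span at most $kv$ $f$-tight edges.}
\label{eq:sparse}
\end{equation}

If~\eqref{eq:sparse} fails, it fails on a connected subgraph. For some $f$ and some $2\le v\le2K$, there is then a tree on $v$ vertices together with $j=(k-1)v$ further edges on those vertices, all $f$-tight. By Cayley's formula there are at most $\binom{2K}vv^{v-2}\le(2eK)^v$ possible trees. For each there are at most $(ev^2/(4j))^j\le(2K)^j$ choices of the further edges.

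Fix such a choice and a root of the tree. Adding a constant to $f$ on $\M$ and subtracting it on $\U$, we may assume that $f$ vanishes at the root. Round $f$ down to $\hat f$ with values in $\gamma\mathbb Z$. Every chosen edge then satisfies
\[
w(m,u)-\hat f(m)-\hat f(u)\in[-\gamma,2\gamma).
\]
Condition on the weights of the tree. The value of $\hat f$ at a vertex leaves three possible values at each child, so there are at most $3^v$ candidates for $\hat f$ on these vertices. For each candidate, the further edges all satisfy the constraint with probability at most $(3\gamma\phi)^j$. Since $6K\gamma\phi=0.024K^{-\epsilon}$ and $(k-1)\epsilon\ge2$, the probability that~\eqref{eq:sparse} fails is at most
\[
\sum_{v\ge1}\big[6eK(6K\gamma\phi)^{k-1}\big]^v\le\sum_{v\ge1}(2K)^{-v}\le\frac1K.
\]

Now assume~\eqref{eq:sparse}, and let $\alpha$ and $t$ be as in the statement. Call a pair \emph{heavy} if $S_t(u|m)\ge K^{-2}$. By~\eqref{eq:product}, every heavy pair is $f$-tight for $f(m)=-\alpha^{-t}\log a_t(m)$ and $f(u)=-\alpha^{-t}\log b_t(u)$. By~\eqref{eq:sparse} and Hall's marriage theorem, applied with $k$ copies of each vertex, the heavy edges can be assigned to their endpoints so that no vertex receives more than $k$.

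Let $E^c$ consist of the heavy edges assigned to utterances. On $E^c$, each utterance has at most $k$ meanings. On $E$, each meaning has at most $k$ heavy edges, and the pairs that are not heavy have total probability at most $1/K$. Revealing whether a pair is heavy costs at most $\log2$, so~\eqref{eq:theta2} gives
\[
\theta(S_t)\le\log k+\log2+\frac{\log K}K\le\log\frac8\epsilon+\frac1e.
\]
Moreover $\Iopt-\Ilit\le2\log K$ and $\phi\ge1$, so $(\Iopt-\Ilit)/(\alpha^t-1)\le0.01$. Apply~\eqref{eq:master} with an optimal $S$ and divide by $\alpha$. The additive loss is at most $\log(16/\epsilon)+1/e+0.01\le\log(24/\epsilon)$.
\end{proof}

\begin{proposition}[Necessary depth]\label{prop:needed}
Take $K\ge3$ equiprobable meanings and $K$ utterances, with all entries of $l$ independent and uniform on $[\frac12,1]$. For every $\alpha>0$ and $t\ge1$,
\[
\E[I_t]\le\log\max\{\alpha^t,2\}+\log\log K+O(1),
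\]
where the constant is absolute.
\end{proposition}

\begin{proof}
Put $\beta=\max\{\alpha^t,2\}$ and $s=\lceil12\beta\log K\rceil$. We may assume $s<K$, since $I_t\le\log K$. Call a pair \emph{good} if $l(m,u)\ge1-1/\beta$. This has probability $2/\beta$, and it implies $l(m,u)^{\alpha^t}\ge\frac14$.

For a set $T$ of $s$ utterances, call $m$ \emph{deficient} for $T$ if it has fewer than $s/\beta$ good pairs in $T$. By the Chernoff bound this has probability at most $e^{-s/(4\beta)}\le K^{-3}$, independently over $m$. Take a union bound over sets of utterances and sets of meanings. Except with probability $4^Ke^{-3K}\le4^{-K}$, every $T$ has fewer than $K/\log K$ deficient meanings. Assume this event.

By~\eqref{eq:product}, $S_t(u|m)\propto b(u)l(m,u)^{\alpha^t}$ for some positive $b$. Let $T_0$ contain the $s$ utterances with the largest $b$, and let $\tilde b(u)=\min\{b(u),\min_{T_0}b\}$. Scale $b$ so that $\sum_u\tilde b(u)=1$. Then $\tilde b\le1/s$. Hence $\tilde b$ is a mixture of uniform distributions on sets of size $s$, since these are the extreme points of the set of distributions bounded by $1/s$.

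Call $m$ \emph{regular} if the sets for which it is deficient have total weight at most $\frac12$ in this mixture. By Markov's inequality, all but a fraction $2/\log K$ of the meanings are regular. For regular $m$,
\[
\sum_ub(u)l(m,u)^{\alpha^t}\ge\sum_u\tilde b(u)l(m,u)^{\alpha^t}\ge\frac12\cdot\frac1\beta\cdot\frac14,
\]
so $S_t(u|m)\le8\beta\tilde b(u)\le s\tilde b(u)$ for $u\notin T_0$.

Let $\nu$ be the average of $\tilde b$, the uniform distribution on $T_0$, and the uniform distribution on $\U$. Then $S_t(u|m)/\nu(u)$ is at most $3s$ for regular $m$, and at most $3K$ for every $m$. Therefore
\[
I_t\le\E_{S_t}\Big[\log\frac{S_t(U|M)}{\nu(U)}\Big]\le\log(3s)+2.
\]
The exceptional event adds at most $4^{-K}\log K$ to the expectation.
\end{proof}

\begin{theorem}[Optimal rationality for a given depth]\label{thm:trade}
Let $K\to\infty$ and $t=t(K)$, and put $X=(\log K)^2/t$.
\begin{enumerate}
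\item If $X\to\infty$ and $X=o(\log K)$, then $\inf_{\alpha>0}\Delta(K,\alpha,t)=(1+o(1))X$. Any choice $\alpha=\alpha(K)$ attaining this satisfies $\alpha^t=K^{1+o(1)}$.
\item $\inf_{\alpha>0}\Delta(K,\alpha,t)$ is bounded if and only if $X$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, choose $\alpha$ with $\alpha^t=1000K^{1+\epsilon}\log K$ and apply Proposition~\ref{prop:enough} with $\phi=2$. We have $\Iopt-\Ilit\le\log(2K)$ and $1-1/\alpha\le\log\alpha$. The exceptional event contributes at most $(\log K)/K\le1$. Hence
\[
\Delta(K,\alpha,t)\le\frac{\log(1000K^{1+\epsilon}\log K)\,\log(2K)}t+\log\frac{24}\epsilon+1.
\]
If $X$ is bounded, take $\epsilon=1$ to obtain $O(1)$. If $X\to\infty$, take $\epsilon=1/X$ to obtain $(1+o(1))X$.

For the lower bound in part~1, fix $c>0$. If $\alpha^t\ge K^c$, then
\[
1-1/\alpha\ge1-e^{-cX/\log K}=(c-o(1))X/\log K,
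\]
and Proposition~\ref{prop:tax} with $\eta=1/X$ gives $\Delta\ge(c-o(1))X$. If instead $\alpha^t\le K^c$ and $c<1$, then Proposition~\ref{prop:needed} gives $\Delta\ge(1-c-o(1))\log K$, which is of larger order than $X$. Both estimates are uniform in $\alpha$. Letting $c$ increase to 1 proves the lower bound. The same estimates show that an asymptotically optimal $\alpha$ eventually satisfies $\alpha^t>K^c$ for every $c<1$, and $\alpha^t<K^c$ for every $c>1$.

For the lower bound in part~2, pass to a subsequence on which $X\to\infty$. If $\alpha^t\le\sqrt K$, then $\Delta\ge(\frac12-o(1))\log K$ by Proposition~\ref{prop:needed}. Otherwise $1-1/\alpha\ge1-e^{-X/(2\log K)}\ge\frac14\min\{1,X/\log K\}$, and Proposition~\ref{prop:tax} with $\eta=\frac16$ gives a lower bound that tends to infinity.
\end{proof}

\section{Efficiency of RSA and RD-RSA}

We return to the family~\eqref{eq:family}, with $\alpha>1$ and $\lambda\in[0,1]$ fixed. In a taxonomy, let $\zeta_t$ be the largest value of $L_t(m|u)$ over $m\in A$ and general $u$. Put $\sigma=5\alpha/(\alpha-1)$. We first show that once the general words have nearly left $A$, they never return.

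\begin{proposition}[A trap]\label{prop:trap}
Consider a taxonomy with any grading. If $\zeta_T\le K^{-\sigma}$ for some $T\ge1$, then
\[
\limsup_{t\to\infty}I_t\le\log K-\frac{|A|}K\log n.
\]
\end{proposition}

\begin{proof}
Suppose $t\ge1$ and $\zeta_t\le K^{-\sigma}$. For $m\in A$, Bayes' rule gives $1-S_t(c_m|m)\le K\zeta_t\le\frac12$. Since $q_t^{1-\lambda}\ge q_t^\alpha$,
\[
Z_t(m)\ge\big(q_t(c_m)L_t(m|c_m)\big)^\alpha=\big(S_t(c_m|m)/K\big)^\alpha\ge(2K)^{-\alpha}.
\]
Given a general word $u$, choose $m'$ with $L_t(m'|u)\ge1/K$. As $Z_t(m')\le K$ and $K\ge2$,
\[
L_{t+1}(m|u)\le\frac{L_{t+1}(m|u)}{L_{t+1}(m'|u)}
=\Big(\frac{L_t(m|u)}{L_t(m'|u)}\Big)^\alpha\frac{Z_t(m')}{Z_t(m)}
\le(K\zeta_t)^\alpha K(2K)^\alpha\le K^{4\alpha}\zeta_t^\alpha\le K^{-\alpha}\zeta_t.
\]
By induction $\zeta_t\to0$. So $S_t(c_m|m)\to1$ and $L_t(m|c_m)\to1/n$ for all $m\in A$, which gives $\liminf_tH_{S_t}(M|U)\ge(|A|/K)\log n$.
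\end{proof}

\begin{theorem}[From RD-RSA to RSA]\label{thm:family}
Let $\rho$ be as in~\eqref{eq:rho}. Consider games with $K\ge2$ equiprobable meanings, $K$ utterances, a grading in $[\frac12,1]$, and a truthful bijection.
\begin{enumerate}
\item Every such game with a generic lexicon has $\liminf_tI_t\ge\rho\log K-\log2$.
\item For every $\eta>0$ and all large $K$, there is a taxonomy in which every grading in $[\frac12,1]$ gives $\limsup_tI_t\le(\rho+3\eta)\log K$.
\item Let $\lambda=0$, and take the taxonomy with a single category of size $K-1$. There is $\delta=\delta(K,\alpha)<1$ such that every grading in $[\delta,1]$ gives $I_t\le\log(eK)/K$ for all $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~1, let $S$ be the bijection. Then $\Phi[S]=(\alpha-1+\lambda)\log K$, $d_0(S)=0$, and $D_0(S)\le\log(2K)$. By Proposition~\ref{prop:compare},
\[
\lambda H_{S_t}(U|M)+(\alpha-1+\lambda)I_t=\Phi[S_t]\ge\lambda\log K-(\alpha-1)\log2-o(1).
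\]
Proposition~\ref{prop:forest} gives $\limsup_tH_{S_t}(U|M)\le\log2$, and part~1 follows.

For parts~2 and~3, first consider a \emph{binary} taxonomy with $g$ general words. By symmetry, all $m\in A$ use a general word with the same probability $s_t$ at depth $t\ge1$. The total probability of the general words is
\[
Q_t=\frac{|B|+|A|s_t}K\ge\max\Big\{s_t,\frac{|B|}K\Big\}.
\]
For $m\in A$ and general $u$,
\[
q_t(c_m)=\frac{(1-s_t)n}K,\quad L_t(m|c_m)=\frac1n,\quad q_t(u)=\frac{Q_t}g,\quad L_t(m|u)=\frac{s_t}{KQ_t}.
\]
Let $\tau_t=s_t/(1-s_t)$. Then $\zeta_t\le\tau_t$ and $\tau_1=g(n/K)^\alpha\le K$. Substituting in~\eqref{eq:family},
\begin{equation}
\tau_{t+1}=g^\lambda\Big(\frac{ns_t}{KQ_t}\Big)^{\alpha-1+\lambda}\tau_t^{1-\lambda}
\le\Big(\frac{K^2}{|B|}\Big)^\lambda\Big(\frac nK\Big)^{\alpha-1+\lambda}\tau_t.
\label{eq:odds}
\end{equation}
The inequality uses $g\le K$ and $(s_t/Q_t)^{\alpha-1+\lambda}\le(s_t/Q_t)^\lambda\le(K\tau_t/|B|)^\lambda$.

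For part~2 we may assume $\eta<1-\rho$. Take $n=\lfloor K^{1-\rho-\eta}\rfloor$ and $\lfloor(1-\eta)K/n\rfloor$ categories. Then $|B|\ge\eta K$, and the factor multiplying $\tau_t$ on the right of~\eqref{eq:odds} is at most $\eta^{-1}K^{-\eta(\alpha-1)}$. So there is a depth $T$, independent of $K$, at which the binary taxonomy has $\zeta_T\le K^{-\sigma-1}$ for all large $K$.

Now compare this run with the run on any grading in $[\frac12,1]$. At depth 0, corresponding nonzero entries of $q_0$ and $L_0$ agree within a factor of 2. If they agree within a factor $F$ at depth $t$, then by~\eqref{eq:family} and Bayes' rule they agree within $F^{4(\alpha+1)}$ at depth $t+1$. At depth $T$ they therefore agree within a factor independent of $K$. For large $K$, every grading thus has $\zeta_T\le K^{-\sigma}$. Proposition~\ref{prop:trap} gives
\[
\limsup_tI_t\le\big[1-(1-\eta)(1-\rho-\eta)+o(1)\big]\log K\le(\rho+3\eta)\log K.
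\]

For part~3, the factor in~\eqref{eq:odds} is $(1-1/K)^{\alpha-1}<1$. The binary taxonomy therefore has $\zeta_T<K^{-\sigma}$ at some finite depth $T$. By continuity, so does every grading in $[\delta,1]$ when $\delta$ is close enough to 1. Proposition~\ref{prop:trap} gives
\[
\limsup_tI_t\le\log K-\Big(1-\frac1K\Big)\log(K-1)\le\frac{\log(eK)}K.
\]
For $\lambda=0$ we have $\Phi[S_t]=(\alpha-1)I_t$, so $I_t$ is non-decreasing by Proposition~\ref{prop:compare}. The bound therefore holds at every depth.
\end{proof}

\end{document}
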